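\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand\CC{\mathbb{C}}
\newcommand\EE{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\alphadc{\alpha_{\rm dc}}
\newcommand\Sh{\mathsf{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Past}{Past}
\DeclareMathOperator{\Fut}{Fut}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Shallow and weakly entangled solutions of random $k$-QSAT]{Shallow and weakly entangled solutions of random quantum satisfiability disappear at the PRODSAT threshold}
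\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random $k$-QSAT with rank-one projectors on $N$ qubits has zero energy product states up to the dimer covering threshold $\alphadc(k)$ and not beyond. For every $k\geq 3$ we prove that the threshold stays the same for much larger families of states. At any fixed density above $\alphadc(k)$ there is $c>0$ such that two statements hold with high probability. First, every state prepared by two-qubit gates in depth at most $c\ln N$, with arbitrary connectivity and ancillas, fails to satisfy exactly at least $cN$ of the constraints. Second, every pure state of energy at most $cN$ has total entanglement entropy at least $cN$ for every partition into blocks of at most $cN$ qubits. Both follow from a deterministic rounding theorem: for arbitrary rank-one constraints on qubits, if the girth of the factor graph is large compared with the depth of a circuit, then a product state satisfies almost all the constraints that the circuit satisfies exactly. The proof applies Kronecker's classification of matrix pencils to a tensor network.
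\end{abstract}

\maketitle

\section{Introduction}

An instance $F$ of Bravyi's quantum $k$-satisfiability problem ($k$-QSAT) \cite{Bravyi} consists of $N$ qubits and $M$ constraints. Constraint $m$ involves a set $\partial m$ of $k$ qubits and forbids one unit vector $\ket{\Phi^m}$ of their Hilbert space. The Hamiltonian is
\[
H_F=\sum_{m=1}^M\Pi_m,\qquad \Pi_m=\ket{\Phi^m}\bra{\Phi^m}\otimes I_{N-k}.
\]
A state $\rho$ \emph{satisfies} $m$ if $\tr(\Pi_m\rho)=0$, and \emph{violates} $m$ otherwise. The \emph{factor graph} $G$ is the bipartite graph joining each constraint to its qubits. Distances and girth always refer to this graph. In the random problem the sets $\partial m$ are independent and uniform, which defines the ensemble $G^k_{N,M}$, and the vectors $\ket{\Phi^m}$ are independent and uniform on the unit sphere. We let $N\to\infty$ with $M/N\to\alpha$, and write w.h.p.\ for ``with probability tending to one''.

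A \emph{dimer configuration} is a matching in $G$. We write $\nu(G)$ for the largest size of one. There is a density $\alphadc(k)\leq1$ such that w.h.p.\ $\nu(G)=M$ for $\alpha<\alphadc(k)$ and $\nu(G)<M$ for $\alpha>\alphadc(k)$; see \cite{BLS} and \cite[Remark 1.2]{LMRV}. Laumann, L\"auchli, Moessner, Scardicchio and Sondhi \cite{LLMSS} found that a generic instance has a product solution exactly when $\nu(G)=M$. Lee, Macris, Ravelomanana and Vantalon \cite{LMRV} returned to this criterion. Their main theorem says that zero energy product states exist w.h.p.\ below $\alphadc(k)$, in the PRODSAT phase, and w.h.p.\ do not exist above it.

Solutions can survive well past this point. Ambainis, Kempe and Sattath \cite[Theorem 7]{AKS} proved that $\ker H_F\neq\{0\}$ w.h.p.\ for $\alpha\leq 2^k/(12ek^2)$, a bound which exceeds $1$ for $k\geq13$. See \cite{SMLM} for smaller $k$, and \cite{Rav} for upper bounds on the satisfiability threshold. In this ENTSAT phase the theorem of \cite{LMRV} says that no solution is a product of single-qubit states. It leaves open whether a solution could be a product of entangled pairs, a matrix product state, or the output of two layers of gates. The introduction of \cite{LMRV} raises the possibility of subdividing the ENTSAT phase according to partial factorizations. We show that none of these families has a threshold of its own.

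We use a general model of state preparation. A \emph{circuit} is a finite acyclic network of gates joined by finite-dimensional wires. Each gate is an isometry from the tensor product of its input wires to that of its output wires, so a gate without inputs prepares a unit vector. Every input wire is an output wire of another gate. The unconsumed outputs are the $N$ qubits and any number of ancillas, which are traced out. Let $\Past(i)$ be the set of gates from which a directed path leads to qubit $i$. Qubits $i,j$ are \emph{related} if $\Past(i)\cap\Past(j)\neq\emptyset$. The \emph{spread} of the circuit is the largest number of qubits related to one qubit. If $d$ layers of disjoint two-body gates act on a product state, the spread is at most $4^d$, whatever the connectivity and the number of ancillas. Let $\sat_\Delta(F)$ be the largest number of constraints satisfied by the output of a circuit of spread at most $\Delta$. The circuit may depend on $F$ in any way.

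Finally, $\Psi_B$ denotes the reduced state of $\ket\Psi$ on a set $B$ of qubits, and $S$ is the von Neumann entropy. Logarithms are natural.

\begin{theorem}[Main Theorem]\label{main}
Fix $k\geq3$ and $\alpha>0$, and let $F$ be a random instance with $M/N\to\alpha$.
\begin{enumerate}[(i)]
\item There is $C=C(k,\alpha)$ such that w.h.p., for all $\Delta\geq1$,
\[
\nu(G)\leq\sat_\Delta(F)\leq\nu(G)+CN\,\frac{\ln\Delta+\ln\ln N}{\ln N}.
\]
\end{enumerate}
If $\alpha>\alphadc(k)$, there is $c=c(k,\alpha)>0$ such that w.h.p.\ the following also hold.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item The output of every circuit of spread at most $N^c$ violates at least $cN$ constraints.
\item For every unit vector $\ket\Psi$ with $\bra\Psi H_F\ket\Psi\leq cN$, and every partition of the qubits into blocks $B$ of size at most $cN$,
\[
\sum_B S(\Psi_B)\geq cN .
\]
\end{enumerate}
\end{theorem}

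\begin{corollary}\label{cor}
Fix $k\geq3$ and $0<\alpha\neq\alphadc(k)$. There is $c'=c'(k,\alpha)>0$ such that, for each family below, the probability that it contains a zero energy state tends to $1$ if $\alpha<\alphadc(k)$ and to $0$ if $\alpha>\alphadc(k)$:
\begin{enumerate}[(a)]
\item states prepared from a product state by at most $c'\ln N$ layers of two-body gates, with any connectivity and any number of ancillas;
\item tensor products of pure states of at most $c'N$ qubits each;
\item matrix product states of bond dimension at most $e^{c'N}$, in any ordering of the qubits;
\item superpositions of at most $e^{c'N}$ product states.
\end{enumerate}
\end{corollary}

The central ingredient involves no randomness.

\begin{theorem}[Rounding]\label{rounding}
Let $r\geq1$ be an integer. Consider a $k$-QSAT instance with arbitrary rank-one projectors whose factor graph has girth greater than $10r$. If the output of a circuit of spread at most $\Delta$ satisfies $s$ constraints, then some product state satisfies at least
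\[
\Bigl(1-\frac{1+\ln(k\Delta r)}{r}\Bigr)s
\]
of those constraints.
\end{theorem}

\begin{remark}
Parts (i) and (ii) of Theorem \ref{main} count constraints that are satisfied exactly, and are not lower bounds on the energy. Part (iii) has content when states of low energy exist, for instance when $k\geq13$ and $\alphadc(k)<\alpha\leq2^k/(12ek^2)$.
\end{remark}

For $k=2$ it is known that a satisfiable qubit instance has a solution made of one- and two-qubit factors \cite{Bravyi,CCDJZ}. For a satisfiable Hamiltonian, a statement like (ii) is called the combinatorial NLTS property. It was first obtained by Anshu and Breuckmann \cite{AB}, and the stronger energy version by Anshu, Breuckmann and Nirkhe \cite{ABN}. Anschuetz, Gamarnik and Kiani \cite{AGK} obtained it for Hamiltonians built from classical random $k$-SAT. All these Hamiltonians are designed for the purpose. For quantum spin glasses, depth and entanglement lower bounds appear in \cite{AG,AGK2,twospin}. We know of no earlier depth or volume-law bound for the ENTSAT phase of random $k$-QSAT. Ours begin exactly at the density where product solutions end.

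Several of our tools are borrowed. Kronecker's canonical form was used to classify $2\times m\times n$ entanglement in \cite{CMS}. Our copying of gates is in the spirit of quantum inflation \cite{inflation}. Removing correlations by measuring a few qubits is a method of Brand\~ao and Harrow \cite{BH}.

Section \ref{strategy} states the intermediate results and deduces the main theorem from them. Section \ref{algebraic} extracts a product solution from a tensor network. Section \ref{geometric} builds such a network from a circuit and proves Theorem \ref{rounding}. Section \ref{entropic} treats states of low entanglement. The appendices prove the facts we need about product states and random factor graphs.

\section{Strategy of analysis and intermediate results}\label{strategy}

In each case we convert the given state into a product state that does almost as well. We then use the fact that a product state cannot do better than the largest dimer configuration.

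\subsection{First step: product states and the factor graph}

The \emph{amplitude} of a normalized product state $\bigotimes_i\ket{\varphi_i}$ on a constraint $m$ is $\bigl\vert\bra{\Phi^m}\bigotimes_{i\in\partial m}\ket{\varphi_i}\bigr\vert$. Part (a) of the next proposition and the last sentence of part (b) are the criterion of \cite{LLMSS,LMRV}.

\begin{proposition}\label{product}
\begin{enumerate}[(a)]
\item Consider finitely many multilinear forms, each in some subset of the variables $\varphi_1,\dots,\varphi_n\in\CC^2$. Suppose each form can be assigned one of its variables, with distinct forms receiving distinct variables. Then the forms have a common zero with all $\varphi_i\neq0$.
\item Fix $G$, an integer $t\geq1$ and $0<\eps\leq1$, and draw the projectors at random. The probability that some product state has amplitude at most $\eps$ on at least $\nu(G)+t$ constraints is at most $C_1^{N+M}\eps^{2t}$, where $C_1=C_1(k)$. In particular, almost surely no product state satisfies more than $\nu(G)$ constraints.
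\end{enumerate}
\end{proposition}

\begin{lemma}\label{graph}
Fix $k\geq3$ and $\alpha>0$, and draw $G$ from $G^k_{N,M}$.
\begin{enumerate}[(a)]
\item There is $\kappa>0$ such that, with $r_N=\lfloor\kappa\ln N\rfloor$, w.h.p.\ the deletion of at most $N^{2/3}$ constraints makes the girth greater than $10r_N$.
\item For every $\eta>0$ there is $c_1>0$ such that w.h.p.\ every set of at most $c_1N$ qubits meets at most $\eta N$ constraints.
\item For every $\eta>0$ there are $c_2>0$ and $b$ such that w.h.p.\ the following holds. Every partition of the qubits into blocks $B$ of size at most $c_2N$ can be refined into cells of size at most $b$ so that, for all but $\eta N$ constraints $m$, each set $\partial m\cap B$ lies in a single cell.
\item If $\alpha>\alphadc(k)$, there is $\gamma>0$ such that w.h.p.\ $\nu(G)\leq M-\gamma N$.
\end{enumerate}
\end{lemma}

These statements are proved in Appendices \ref{appproduct} and \ref{appgraph}.

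\subsection{Second step: tensor networks}

We write $\partial u$ for the set of neighbors of a node $u$ of $G$.

\begin{definition}
A \emph{network} on $G$ assigns to each edge $\{u,v\}$ two dual finite-dimensional spaces $E_{uv}$ and $E_{vu}=E_{uv}^*$, and to each node $u$ a tensor
\[
T_u\in O_u\otimes\bigotimes_{v\in\partial u}E_{uv}.
\]
Here $O_m=\CC$ for a constraint, and $O_i=\CC^2\otimes A_i$ for a qubit, with $A_i$ a finite-dimensional ancilla space. The \emph{value} of the network is the vector of $\bigotimes_iO_i$ obtained by contracting all edges.

The network \emph{certifies $m$ at radius $R\geq1$} if the ball of radius $R$ around $m$ induces a tree, and $\bra{\Phi^m}$ annihilates the contraction of the tensors of this ball along its edges, all other legs being left open.
\end{definition}

\begin{proposition}\label{network}
Take any instance with rank-one projectors. If a network with nonzero value certifies every constraint at some radius, then a product state satisfies every constraint.
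\end{proposition}

No bound on the dimensions of the spaces $E_{uv}$ is needed. We prove the proposition in Section \ref{algebraic} and derive Theorem \ref{rounding} from it in Section \ref{geometric}.

\subsection{Third step: low entanglement}

Two more deterministic statements are proved in Section \ref{entropic}. The first removes the correlations between blocks. The second turns small energies into exact zeros by moving the constraints slightly. The states $\sigma$ and $\hat\sigma$ may be mixed.

\begin{proposition}\label{decouple}
Let $\ket\Psi$ be a unit vector, $\{B\}$ a partition of the qubits, and $\theta>0$. There are a set $U$ of at most $(k/\theta)\sum_BS(\Psi_B)$ qubits and a state $\sigma=\bigotimes_B\sigma_B$ such that
\[
\sum_{m:\ \partial m\cap U=\emptyset}\tr(\Pi_m\sigma)\leq\bra\Psi H_F\ket\Psi+C_2\sqrt\theta\,M,
\]
where $C_2=C_2(k)$.
\end{proposition}

\begin{proposition}\label{exact}
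For every $b$ and $0<\eps<1$ there is $\beta=\beta(k,b,\eps)>0$ with the following property. Let $\sigma$ be a product over cells of at most $b$ qubits. Then there is a state $\hat\sigma$, a product over the same cells, such that for each $m$ with $\tr(\Pi_m\sigma)\leq\beta$ the kernel of the reduced state $\hat\sigma_{\partial m}$ contains a vector $\hat\Phi^m$ with $\Vert\hat\Phi^m-\Phi^m\Vert\leq\eps$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The lower bound is Proposition \ref{product}(a), applied to the constraints covered by a largest dimer configuration. For the upper bound, suppose a circuit of spread at most $\Delta$ satisfies $s$ constraints. Delete the constraints of Lemma \ref{graph}(a) and apply Theorem \ref{rounding}. This gives a product state satisfying at least
\[
s-N^{2/3}-M\,\frac{1+\ln(k\Delta r_N)}{r_N}
\]
constraints. By Proposition \ref{product}(b) this number is at most $\nu(G)$.

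(ii) By (i) and Lemma \ref{graph}(d), $\sat_{N^c}(F)\leq M-(\gamma-Cc-o(1))N$. Any $c<\gamma/(C+1)$ will do.

(iii) Let $\gamma$ be as in Lemma \ref{graph}(d). Apply Proposition \ref{product}(b) with $t=\lceil\gamma N/2\rceil$. For a small enough constant $\eps\in(0,1)$ it shows that w.h.p.
\begin{equation}\label{noproduct}
\text{no product state has amplitude at most $\eps$ on $M-\gamma N/2$ or more constraints.}
\end{equation}
Put $\eta=\gamma/10$. Take $c_1,c_2,b$ from Lemma \ref{graph}, and then $\beta$ from Proposition \ref{exact}. Choose $\theta>0$ with $C_2\sqrt\theta(\alpha+1)\leq\eta\beta/2$, and let
\[
c\leq\min\{c_1\theta/k,\ c_2,\ \eta\beta/2\}.
\]
We work on the event that \eqref{noproduct} and the conclusions of Lemma \ref{graph} hold, with $N$ large.

Suppose that $\ket\Psi$ and $\{B\}$ contradict (iii). Proposition \ref{decouple} gives a state $\sigma=\bigotimes_B\sigma_B$ and a set $U$ with $|U|\leq c_1N$. At most $\eta N$ constraints meet $U$. The others have total energy at most $\eta\beta N$ in $\sigma$. Hence all but $2\eta N$ constraints have $\tr(\Pi_m\sigma)\leq\beta$.

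Refine the partition by Lemma \ref{graph}(c), and replace $\sigma$ by the product of its reduced states on the cells. This does not change $\sigma_{\partial m}$ when each $\partial m\cap B$ lies in one cell, so it affects at most $\eta N$ constraints. Delete also the constraints of Lemma \ref{graph}(a). We are left with at least $M-4\eta N$ constraints, each of energy at most $\beta$, whose factor graph has girth greater than $10r_N$.

By Proposition \ref{exact}, the state $\hat\sigma$ satisfies the instance formed by the corresponding nonzero vectors $\hat\Phi^m$, once they are normalized. It is the output of a circuit of spread at most $b$, in which one gate prepares a purification for each cell. Theorem \ref{rounding} holds for arbitrary projectors, so it applies to this instance. Since $r_N\to\infty$, it gives a product state orthogonal to at least $M-5\eta N=M-\gamma N/2$ of the vectors $\hat\Phi^m$. This state has amplitude at most $\eps$ on each of the corresponding original constraints, contrary to \eqref{noproduct}.
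\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Each family contains the product states, so the case $\alpha<\alphadc(k)$ follows from Proposition \ref{product}(a). Let $\alpha>\alphadc(k)$. Family (a) is excluded by (ii) when $c'\ln4\leq c$, and family (b) by (iii) when $c'\leq c$. For (c) and (d), cut the ordering of the qubits (any ordering, for (d)) into at most $2/c+1$ intervals of size at most $cN$. The reduced state of each interval has rank at most $e^{2c'N}$. The entropies therefore sum to at most $(4/c+2)c'N$, which is less than $cN$ for small $c'$. So (iii) excludes these families too.
\end{proof}

\section{Algebraic argument}\label{algebraic}

This section proves Proposition \ref{network}. We first reduce all radii to one.

\begin{lemma}\label{radiusone}
If a network certifies every constraint at some radius, then there is a network with the same value that certifies every constraint at radius one.
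\end{lemma}

\begin{proof}
For each directed edge put $V^0_{uv}=E_{uv}$. Let $V^{t+1}_{uv}\subseteq E_{uv}$ be spanned by the contractions of $T_u$ with a linear form on $O_u$ and with one vector of $V^t_{wu}$ for each $w\in\partial u\setminus v$. By induction these subspaces decrease with $t$.

Two chains of subspaces of a finite-dimensional space always have a common adapted basis; this is the Bruhat decomposition. For each edge apply this to the chain $V^t_{uv}$ and the chain of annihilators of the $V^t_{vu}$. We obtain dual bases of $E_{uv}$ and $E_{vu}$ in which all the $V^t_{uv}$ and $V^t_{vu}$ are coordinate subspaces.

A \emph{labelling} $x$ chooses a basis index on each edge. Let $T_u[x]\in O_u$ be the corresponding component of $T_u$, so that the value of the network is $\sum_x\bigotimes_uT_u[x]$. Let $\lambda_{uv}(x)\in\{0,1,\dots,\infty\}$ be the supremum of those $t$ for which the chosen basis vector of $E_{uv}$ lies in $V^t_{uv}$. It depends only on the index of that edge. With the convention $\min\emptyset=\infty$, we have
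\begin{equation}\label{level}
T_u[x]\neq0\quad\Longrightarrow\quad\lambda_{uv}(x)\geq1+\min_{w\in\partial u\setminus v}\lambda_{wu}(x)\quad\text{for all }v\in\partial u.
\end{equation}
Indeed, suppose the minimum is at least $t$. Contract $T_u$ with the chosen basis vectors of the $E_{wu}$ and with a form that does not vanish on $T_u[x]$. The result lies in $V^{t+1}_{uv}$ and its chosen coordinate is nonzero. As $V^{t+1}_{uv}$ is a coordinate subspace, it contains the chosen basis vector.

Call an index of the edge $\{u,v\}$ \emph{live} if $\lambda_{uv}=\lambda_{vu}=\infty$. If $T_u[x]\neq0$ for all $u$, then by \eqref{level} the minimum of $\lambda_{uv}(x)$ over all directed edges is infinite. Discarding all indices that are not live therefore preserves the value.

Now let $m$ be certified at radius $R$ by the original network. Let $Y$ be the contraction of $\bra{\Phi^m}$, $T_m$ and the $T_i$ with $i\in\partial m$. Its open legs are the ancillas and the \emph{outer} edges $\{i,m'\}$, $m'\neq m$. By definition, $V^{R-1}_{m'i}$ is spanned by contractions of the branch of the ball that lies beyond such an edge, with its open legs closed by arbitrary linear forms. These branches are disjoint. So $Y$ vanishes when each outer edge is contracted with a vector of $V^{R-1}_{m'i}$. In particular, every component of $Y$ with live outer indices is zero.

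Such a component is a sum over the indices of the edges $\{i,m\}$. In a nonzero term, \eqref{level} at the qubits gives $\lambda_{im}=\infty$ for all $i\in\partial m$. Then \eqref{level} at $m$ gives $\lambda_{mi}=\infty$ for all $i\in\partial m$. Only live indices contribute, so the component is also zero in the restricted network.
\end{proof}

From now on every constraint is certified at radius one. For an edge $\{i,m\}$, regard $T_i$ as a linear map
\[
\ket0\otimes\tau_0+\ket1\otimes\tau_1:\ E_{mi}\longrightarrow\CC^2\otimes W_{mi},\qquad W_{mi}=A_i\otimes\bigotimes_{m'\in\partial i\setminus m}E_{im'}.
\]
The pair $\tau_0,\tau_1:E_{mi}\to W_{mi}$ is a matrix pencil. Choose the orthonormal basis $\ket0,\ket1$ of each qubit generically. Then, in each of the finitely many pencils at that qubit, $\tau_0$ has the largest rank among the linear combinations of $\tau_0$ and $\tau_1$.

\begin{theorem}[Kronecker; see {\cite[Chapter XII]{Gantmacher}}]\label{kronecker}
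Let $\tau_0,\tau_1:E\to W$ be linear maps of finite-dimensional complex spaces, with $\tau_0$ of largest rank in their span. Then the pair is a direct sum of blocks $E'\to W'$, each isomorphic to one of the following.
\begin{itemize}
\item \emph{Wide:} $E'=\CC^{n+1}$ and $W'=\CC^n$ with $n\geq0$. The map $\tau_0$ deletes the last coordinate and $\tau_1$ deletes the first.
\item \emph{Regular with eigenvalue $z\in\CC$:} $E'=W'=\CC[X]/(X-z)^n$ with $n\geq1$. The maps $\tau_0,\tau_1$ are multiplication by $1$ and by $X$.
\item \emph{Tall:} $E'$ and $W'$ are the polynomials in $X$ of degree less than $n$ and at most $n$, with $n\geq0$. The maps $\tau_0,\tau_1$ are multiplication by $1$ and by $X$.
\end{itemize}
\end{theorem}

The rank assumption only serves to exclude regular blocks with eigenvalue $\infty$.

Decompose every $E_{mi}$ in this way, and expand the value of the network as a sum over the choices of one block per edge. The value is nonzero, so some term is nonzero. We fix the blocks $E'_{mi}$ of such a term and call them \emph{selected}. They have two properties:
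\begin{enumerate}[(P1)]
\item for each qubit $i$, the multilinear map $T_i:\prod_{m\in\partial i}E_{mi}\to O_i$ does not vanish identically on $\prod_{m\in\partial i}E'_{mi}$;
\item for each constraint $m$, the component $T'_m$ of $T_m$ in $\bigotimes_{i\in\partial m}E'_{mi}$ is nonzero.
\end{enumerate}
The next two lemmas show that wide blocks behave like dimers, while regular blocks prescribe single-qubit states.

\begin{lemma}\label{qubitrule}
Consider two distinct edges at a qubit $i$. If neither selected block is tall, then both are regular and they have the same eigenvalue.
\end{lemma}

\begin{proof}
Call $v\in E_{mi}$ a \emph{$z$-vector} if it belongs to a finite chain $0=v_0,v_1,v_2,\dots$ with $(\tau_1-z\tau_0)v_p=\tau_0v_{p-1}$ for $p\geq1$. A regular block with eigenvalue $z$ is spanned by the $z$-vectors $v_p=(X-z)^{n-p}$. A wide block contains the $z$-vector $(1,z,\dots,z^n)$ for every $z$, and any $n+1$ distinct values of $z$ give a basis of it.

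Let $(v_p)$ be a chain for $z$ on the first edge and $(w_q)$ a chain for $z'\neq z$ on the second. Write the contraction of $T_i$ with $v_p$ and $w_q$ as $\ket0\otimes a_{p,q}+\ket1\otimes b_{p,q}$. The two chain relations give
\[
b_{p,q}-z\,a_{p,q}=a_{p-1,q},\qquad b_{p,q}-z'a_{p,q}=a_{p,q-1}\qquad(p,q\geq1).
\]
Since $a_{0,q}=a_{p,0}=0$ and $z\neq z'$, induction on $p+q$ yields $a_{p,q}=b_{p,q}=0$.

Suppose one of the two blocks is wide, or both are regular with different eigenvalues. Then we can span them by $z$-vectors and $z'$-vectors with $z$ and $z'$ ranging over disjoint sets. Hence $T_i$ vanishes on the pair of blocks, which contradicts (P1).
\end{proof}

\begin{lemma}\label{clauserule}
Suppose that no selected block at the constraint $m$ is wide. For $j\in\partial m$, put $\ket{\varphi_j}=\ket0+z_j\ket1$ if $E'_{mj}$ is regular with eigenvalue $z_j$, and let $\ket{\varphi_j}$ be arbitrary if $E'_{mj}$ is tall. Then $\bra{\Phi^m}\bigotimes_{j\in\partial m}\ket{\varphi_j}=0$.
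\end{lemma}

\begin{proof}
Number the qubits of $m$ from $1$ to $k$. For $s\in\{0,1\}^k$ put $\phi_s=\langle\Phi^m\ket s$, and let
\[
f(X_1,\dots,X_k)=\sum_s\phi_sX_1^{s_1}\cdots X_k^{s_k}.
\]
By continuity and scaling we may assume that $\ket{\varphi_j}=\ket0+z_j\ket1$ for some $z_j\in\CC$ at the tall blocks as well. We must show that $f(z_1,\dots,z_k)=0$.

Let $\tau^{(j)}_0,\tau^{(j)}_1$ be the pencil of the edge $\{j,m\}$. Certification at radius one says that $LT_m=0$, where
\[
L=\sum_s\phi_s\,\tau^{(1)}_{s_1}\otimes\dots\otimes\tau^{(k)}_{s_k}.
\]
The map $L$ respects the block decompositions of its source and target, so $LT'_m=0$.

At each tall block, of source dimension $n_j$, compose the pencil with the quotient map from its target to $\CC[X_j]/(X_j-z_j)^{n_j}$. The polynomials of degree less than $n_j$ map isomorphically onto this quotient. The block has thus become regular with eigenvalue $z_j$. After these compositions, $L$ acts on the selected blocks as multiplication by $f$ in
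\[
\CC[X_1,\dots,X_k]\big/\bigl((X_1-z_1)^{n_1},\dots,(X_k-z_k)^{n_k}\bigr).
\]
In this ring $f$ is the sum of the scalar $f(z_1,\dots,z_k)$ and a nilpotent element. It annihilates $T'_m$, which is nonzero by (P2). So it is not invertible, and $f(z_1,\dots,z_k)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{network}]
If a qubit has a selected regular block, with eigenvalue $z$, fix it in the state $\ket0+z\ket1$. This is unambiguous by Lemma \ref{qubitrule}. By Lemma \ref{clauserule}, every constraint without a selected wide block is now satisfied, whatever states the remaining qubits receive.

For every other constraint choose an edge whose selected block is wide. By Lemma \ref{qubitrule}, these edges end at distinct qubits, none of which has been fixed. After we substitute the fixed qubits, these constraints become multilinear forms in the remaining ones, and Proposition \ref{product}(a) gives a common zero.
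\end{proof}

\section{Geometric argument}\label{geometric}

This section proves Theorem \ref{rounding}. The wiring of the circuit need not follow $G$, so the circuit does not directly give a certifying network. We first delete a few constraints, so that related qubits are either close or far apart. We then give distant groups of qubits their own copies of the gates that they share.

Discard the constraints that the circuit violates, so that $s$ constraints remain.

\begin{lemma}\label{gap}
One can delete at most $s(1+\ln(k\Delta r))/r$ constraints so that, in the remaining factor graph $G'$, no two related qubits are at a distance in $(2r,4r]$.
\end{lemma}

\begin{proof}
Let $\delta=\ln(k\Delta r)/r$. If $\delta\geq1$, delete everything. Otherwise delete each constraint independently with probability $\delta$. Call a qubit \emph{bad} if a surviving path with length in $(2r,4r]$ joins it to a related qubit.

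By the girth assumption, two qubits are joined by at most one path of length at most $4r$. If its length exceeds $2r$, it passes through more than $r$ constraints. So a given qubit is bad with probability at most $\Delta e^{-\delta r}=1/(kr)$.

Now delete also every constraint that contains a bad qubit. Each constraint is lost with probability at most $\delta+1/r$, so some outcome loses at most $s(\delta+1/r)$ of them. If two related qubits were at a distance in $(2r,4r]$ in $G'$, they would be bad. They would then be isolated in $G'$, a contradiction.
\end{proof}

\begin{lemma}\label{unfold}
There is a network on $G'$ with nonzero value that certifies every constraint of $G'$ at radius $4r+1$.
\end{lemma}

\begin{proof}
All distances are taken in $G'$.

\emph{Copying the gates.} For a gate $g$ let $\Fut(g)=\{i:g\in\Past(i)\}$. Any two qubits of $\Fut(g)$ are related. By Lemma \ref{gap} and the triangle inequality, being at distance at most $2r$ is an equivalence relation on $\Fut(g)$. Make one copy $(g,K)$ of $g$ for each class $K$.

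Suppose a wire runs from a gate $p$ to $g$. Then $\Fut(g)\subseteq\Fut(p)$. Each class $K$ of $\Fut(g)$ lies in a unique class $K'$ of $\Fut(p)$, and $K=K'\cap\Fut(g)$. Feed this input of $(g,K)$ from the corresponding output of $(p,K')$. Since $K'$ determines $K$, no output is used twice. If $g$ emits qubit $i$, take qubit $i$ from the copy $(g,K)$ with $i\in K$. Declare all other unconsumed outputs to be ancillas. The result is again a circuit, so its output vector, ancillas included, has norm one.

Let $m$ be a constraint of $G'$ and put $\Past(m)=\bigcup_{i\in\partial m}\Past(i)$. These gates form a subcircuit of the original circuit that receives no input from outside. Let $\chi_m$ be the vector it produces on all its outgoing wires. The rest of the original circuit is an isometry acting on wires other than $\partial m$. Since $m$ is satisfied,
\begin{equation}\label{cone}
(\bra{\Phi^m}\otimes I)\,\chi_m=0 .
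\end{equation}
The qubits of $\partial m$ are at mutual distance $2\leq2r$. So for $g\in\Past(m)$ exactly one class $K_m(g)$ of $\Fut(g)$ meets $\partial m$, and $K_m(g)\subseteq K_m(p)$ whenever $p$ feeds $g$. The gates $(g,K_m(g))$ therefore form an exact copy of this subcircuit inside the new circuit. This copy emits the qubits of $\partial m$ and produces $\chi_m$.

\emph{Drawing the new circuit on $G'$.} Place each gate $(g,K)$ at some qubit node of $K$, and leave its ancilla outputs at that node. A wire from $(p,K')$ to $(g,K)$ joins two nodes of $K'$. Route it along a path of length at most $2r$. Likewise route the wire of qubit $i$ from the gate that emits it to the node $i$, along a path of length at most $2r$.

The space of an edge is the tensor product of the wires routed through it, dualized according to their direction. The tensor of a node consists of the gates placed there, contracted along the wires that stay at the node, together with identity maps that carry the routed wires through the node or into its qubit output. The value of this network is the output vector of the new circuit, which is nonzero.

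\emph{Certification.} The ball of radius $4r+1$ around $m$ induces a tree, because $G'$ is bipartite with girth greater than $10r\geq8r+2$. The gates $(g,K_m(g))$ lie within distance $2r+1$ of $m$. The wires between them and the wires of the qubits of $\partial m$ thus stay inside the ball. Hence the contraction of the ball equals $\chi_m$ contracted with some other tensor along wires different from $\partial m$. By \eqref{cone}, $\bra{\Phi^m}$ annihilates it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounding}]
By Lemma \ref{unfold} and Proposition \ref{network}, a product state satisfies all constraints of $G'$. Lemma \ref{gap} bounds their number from below.
\end{proof}

\section{Entropic argument}\label{entropic}

It remains to prove the two propositions used for the volume law. The first proof adapts the conditioning method of \cite{BH}.

\begin{proof}[Proof of Proposition \ref{decouple}]
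Measure each qubit of $\ket\Psi$ in an independently and uniformly chosen Pauli basis. Let $X_i$ record the basis and the outcome at qubit $i$. Writing $\Sh$ for Shannon entropy, define for a set $U$ of qubits
\[
h(U)=\sum_B\Sh(X_{U\cap B})-\Sh(X_U).
\]
This is the relative entropy between the laws of $X_U$ in the states $\ket\Psi\bra\Psi$ and $\bigotimes_B\Psi_B$. The quantum relative entropy of these two states is $\sum_BS(\Psi_B)$. Monotonicity of relative entropy gives $0\leq h(U)\leq\sum_BS(\Psi_B)$.

For a constraint $m$ disjoint from $U$ put
\[
I_m(U)=\sum_B\Sh(X_{\partial m\cap B}\mid X_U)-\Sh(X_{\partial m}\mid X_U).
\]
Conditioning reduces entropy, so
\[
h(U\cup\partial m)-h(U)=\sum_B\Sh(X_{\partial m\cap B}\mid X_{U\cap B})-\Sh(X_{\partial m}\mid X_U)\geq I_m(U).
\]
Start from $U=\emptyset$. While some $m$ disjoint from $U$ has $I_m(U)>\theta$, add $\partial m$ to $U$. This stops after at most $\sum_BS(\Psi_B)/\theta$ steps, so the final set $U$ has the required size.

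Now measure only the qubits of $U$. Let $\rho^x$ be the state of the other qubits given $X_U=x$. Let $\sigma^x$ be $\bigotimes_B\rho^x_{B\setminus U}$, with the qubits of $U$ added in the state $\ket0$. For $m$ disjoint from $U$, the number $I_m(U)\leq\theta$ is the mean over $x$ of the relative entropy between the laws of $X_{\partial m}$ in $\rho^x$ and in $\sigma^x$. By the inequalities of Pinsker and Jensen, the mean $\ell^1$ distance between these laws is at most $\sqrt{2\theta}$. The measurement is an injective linear map on the operators of $k$ qubits. Hence, for some $C_2=C_2(k)$,
\[
\EE_x\Vert\rho^x_{\partial m}-\sigma^x_{\partial m}\Vert_1\leq C_2\sqrt\theta .
\]
Since $\EE_x\rho^x_{\partial m}=\Psi_{\partial m}$, we get $\EE_x\tr(\Pi_m\sigma^x)\leq\bra\Psi\Pi_m\ket\Psi+C_2\sqrt\theta$. Sum over the constraints disjoint from $U$, and take $\sigma=\sigma^x$ for an outcome $x$ at which the sum is at most its mean.
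\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
Put $\eps'=\eps/(k+1)$. Let $\hat\omega$ be a state of at most $b$ qubits. For each nonempty subset $A$ of them, let $\hat P_A$ project onto the support of $\hat\omega_A$. Let $2\mu$ be the smallest nonzero eigenvalue among all the $\hat\omega_A$. For another state $\omega$ of these qubits, let $P_A$ be the spectral projector of $\omega_A$ for $[\mu,\infty)$. Spectral projectors are continuous across a gap. So for all $\omega$ in some open neighborhood of $\hat\omega$ and all $A$,
\[
\omega_A\geq\mu P_A,\qquad\Vert P_A-\hat P_A\Vert\leq\eps'.
\]
By compactness, finitely many such neighborhoods cover all states of at most $b$ qubits. Let $\mu_0\in(0,1)$ be the least of their constants $\mu$, and put $\beta=\mu_0^k\eps'^2$.

Define $\hat\sigma$ by replacing the state $\omega$ of each cell with the center $\hat\omega$ of one of these neighborhoods that contains it. A set $\partial m$ is split by the cells into at most $k$ pieces $A$. Let $P$ and $\hat P$ be the tensor products of the corresponding $P_A$ and $\hat P_A$. Then $\sigma_{\partial m}\geq\mu_0^kP$ and $\Vert P-\hat P\Vert\leq k\eps'$, and $\hat P$ projects onto the support of $\hat\sigma_{\partial m}$. If $\tr(\Pi_m\sigma)\leq\beta$, then $\Vert P\Phi^m\Vert\leq\eps'$, and so $\Vert\hat P\Phi^m\Vert\leq\eps$. Take $\hat\Phi^m=(I-\hat P)\Phi^m$.
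\end{proof}

\section{Conclusion}

Below $\alphadc(k)$, random $k$-QSAT has solutions with no entanglement at all. At any fixed density above it, any solutions that remain need logarithmic depth, and the pure ones have extensive entanglement. The size of the largest dimer configuration also determines, up to $o(N)$, how many constraints a circuit of depth $o(\ln N)$ can satisfy.

Several questions remain. We have not decided whether an ENTSAT phase exists for small $k$. The constant in Theorem \ref{main}(iii) comes from a compactness argument, and we do not know how the least entanglement density behaves as $\alpha$ decreases to $\alphadc(k)$. The depth needed for an exact solution may be far larger than $\ln N$. Finally, Kronecker's theorem concerns two matrices, which is why the argument works for qubits. We do not know whether Theorem \ref{rounding} holds for larger local dimension.

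\appendix

\section{Product states}\label{appproduct}

\begin{proof}[Proof of Proposition \ref{product}]
(a) We recall the standard intersection argument, as used in \cite{AGR}. Discard the forms that vanish identically. A nonzero multilinear form in the variables $\varphi_i$, $i\in D$, defines a divisor of $(\mathbb{CP}^1)^n$. Its class in the Chow ring $\mathbb{Z}[h_1,\dots,h_n]/(h_1^2,\dots,h_n^2)$ is $\sum_{i\in D}h_i$. The product of these classes has nonnegative coefficients, and the given assignment contributes a squarefree monomial to it. The product is therefore nonzero, so the divisors have a common point.

(b) By K\H{o}nig's theorem, $G$ has a vertex cover made of a set $Q$ of $q$ qubits and of $\nu(G)-q$ constraints. Every other constraint has all its qubits in $Q$. If a product state has amplitude at most $\eps$ on $\nu(G)+t$ constraints, then $q+t$ of them lie inside $Q$. In particular $q+t\leq M$.

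There is a set of at most $C_0\eps^{-2}$ unit vectors of $\CC^2$, with $C_0\geq1$ absolute, that approximates every unit vector to within $\eps$ up to a phase. Replace the state of each qubit of $Q$ by such a vector. The $q+t$ amplitudes are then at most $(k+1)\eps$. For a fixed product state the amplitudes are independent, and each is at most $u$ with probability at most $2^ku^2$. A union bound over the set of constraints and the approximating vectors bounds the probability by
\[
2^M(C_0\eps^{-2})^q\bigl(2^k(k+1)^2\eps^2\bigr)^{q+t}\leq C_1^{N+M}\eps^{2t}.
\]
The last assertion follows by taking $t=1$ and $\eps\to0$.
\end{proof}

\section{Random factor graphs}\label{appgraph}

We begin with a standard sparsity estimate.

\begin{lemma}\label{sparse}
For every $\zeta>0$ there is $c_3>0$ such that w.h.p.\ every set $B$ of at most $c_3N$ qubits satisfies
\[
Y(B):=\sum_m\bigl(|\partial m\cap B|-1\bigr)_+\leq(1+\zeta)|B| .
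\]
\end{lemma}

\begin{proof}
Fix $B$ of size $s\geq1$. A constraint has at least $j$ qubits in $B$ with probability at most $\binom kj(s/N)^j$. Hence
\[
\EE\,(N/s)^{Y(B)}\leq(1+2^ks/N)^M\leq e^{2^ksM/N}.
\]
Apply Markov's inequality and sum over the at most $(eN/s)^s$ sets of size $s$. The probability of failure is at most
\[
\sum_{1\leq s\leq c_3N}\bigl[e^{1+2^kM/N}(s/N)^\zeta\bigr]^s .
\]
For small $c_3$ the bracket is at most $1/2$, and for fixed $s$ it tends to zero. So the sum tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{graph}]
(a) Put $\Lambda=k^2(\alpha+1)$. For large $N$ the expected number of cycles of length $2\ell$ is at most $\bigl(Mk(k-1)/(N-1)\bigr)^\ell\leq\Lambda^\ell$. With $\kappa=1/(10\ln\Lambda)$, the expected number of cycles of length at most $10r_N$ is at most $2\sqrt N$. So w.h.p.\ there are at most $N^{2/3}$ of them. Delete one constraint from each.

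(b) A constraint meets a given set of at most $c_1N$ qubits with probability at most $kc_1$. The probability of failure is at most $2^N2^M(kc_1)^{\eta N}$, which tends to zero for small $c_1$.

(c) Put $\zeta=\min\{\eta,1\}/5$ and let $c_2$ be the constant $c_3$ of Lemma \ref{sparse}. At most $kM/D$ qubits have degree greater than $D$. By (b), for a large constant $D$ these qubits meet at most $\zeta N$ constraints. Set these constraints aside, together with those of (a).

Given the partition, form a multigraph $\Gamma$ on the qubits as follows. For each remaining constraint $m$ and each block $B$, join the qubits of $\partial m\cap B$ by a path. The degrees of $\Gamma$ are at most $2D$. Each component lies in a block, so by Lemma \ref{sparse} a component with $q$ vertices has at most $(1+\zeta)q$ edges.

A cycle of length $\ell$ in $\Gamma$ uses at least two constraints. Merging consecutive edges that come from the same constraint turns it into a closed non-backtracking walk of length at most $2\ell$ in the remaining factor graph. So a component that contains a cycle has $q>5r_N\geq1/\zeta$ vertices. Such a component becomes a tree after the removal of at most $\zeta q+1\leq2\zeta q$ edges. Thus removing at most $2\zeta N$ edges makes $\Gamma$ a forest.

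Root each tree. Repeatedly detach the subtree of descendants of a lowest vertex for which this subtree has at least $1/\zeta$ vertices. This removes at most $\zeta N$ edges and leaves components of size at most $b=1+2D/\zeta$. These components are the cells. A constraint has the required property unless it was set aside or one of its edges was removed. There are at most $N^{2/3}+4\zeta N\leq\eta N$ such constraints.

(d) Choose $\alpha'\in(\alphadc(k),\alpha)$ and expose the first $\lfloor\alpha'N\rfloor$ constraints. W.h.p.\ no dimer configuration covers them. By Hall's theorem, some set $B$ of qubits then contains more than $|B|$ of these constraints. Since $k\geq3$, they give $Y(B)>2|B|$. Lemma \ref{sparse}, with $\zeta=1$ and density $\alpha'$, shows that w.h.p.\ $|B|>c_3N$.

For large $N$, each unexposed constraint falls inside $B$ independently with probability at least $c_3^k/2$. So w.h.p.\ at least $\gamma N$ of them do, where $\gamma=(\alpha-\alpha')c_3^k/4$. Then $B$ contains more than $|B|+\gamma N$ constraints, and a dimer configuration covers at most $|B|$ of them.
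\end{proof}

\begin{thebibliography}{99}

\bibitem{Bravyi} S.~Bravyi, \emph{Efficient algorithm for a quantum analogue of 2-SAT}, arXiv:quant-ph/0602108.

\bibitem{BLS} C.~Bordenave, M.~Lelarge and J.~Salez, \emph{Matchings on infinite graphs}, Probab. Theory Related Fields 157 (2013), 183--208.

\bibitem{LMRV} J.~Lee, N.~Macris, J.~B.~Ravelomanana and P.~Vantalon, \emph{The PRODSAT phase of random quantum satisfiability}, arXiv:2404.18447.

\bibitem{LLMSS} C.~R.~Laumann, A.~M.~L\"auchli, R.~Moessner, A.~Scardicchio and S.~L.~Sondhi, \emph{On product, generic and random generic quantum satisfiability}, Phys. Rev. A 81 (2010), 062345; arXiv:0910.2058.

\bibitem{AKS} A.~Ambainis, J.~Kempe and O.~Sattath, \emph{A quantum Lov\'asz local lemma}, J. ACM 59 (2012). Theorem numbers refer to arXiv:0911.1696.

\bibitem{SMLM} O.~Sattath, S.~C.~Morampudi, C.~R.~Laumann and R.~Moessner, \emph{When a local Hamiltonian must be frustration-free}, Proc. Natl. Acad. Sci. USA 113 (2016); arXiv:1509.07766.

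\bibitem{Rav} J.~B.~Ravelomanana, \emph{A slice-rank drift bound for random quantum $k$-SAT}, arXiv:2607.23847.

\bibitem{CCDJZ} J.~Chen, X.~Chen, R.~Duan, Z.~Ji and B.~Zeng, \emph{No-go theorem for one-way quantum computing on naturally occurring two-level systems}, Phys. Rev. A 83 (2011), 050301.

\bibitem{AB} A.~Anshu and N.~P.~Breuckmann, \emph{A construction of combinatorial NLTS}, arXiv:2206.02741.

\bibitem{ABN} A.~Anshu, N.~P.~Breuckmann and C.~Nirkhe, \emph{NLTS Hamiltonians from good quantum codes}, STOC 2023; arXiv:2206.13228.

\bibitem{AGK} E.~R.~Anschuetz, D.~Gamarnik and B.~Kiani, \emph{Combinatorial NLTS from the overlap gap property}, arXiv:2304.00643.

\bibitem{AG} O.~Al-Ghattas and D.~Gamarnik, \emph{Circuit complexity lower bounds for quantum spin glasses}, arXiv:2607.14384.

\bibitem{AGK2} O.~Al-Ghattas, D.~Gamarnik and B.~T.~Kiani, \emph{Beyond light cones: state preparation complexity in quantum spin glasses}, arXiv:2610.02166.

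\bibitem{twospin} \emph{Extensive entanglement depth in the quantum two-spin glass}, preprint, arXiv:2612.48408.

\bibitem{CMS} E.~Chitambar, C.~A.~Miller and Y.~Shi, \emph{Matrix pencils and entanglement classification}, J. Math. Phys. 51 (2010), 072205.

\bibitem{inflation} E.~Wolfe, A.~Pozas-Kerstjens, M.~Grinberg, D.~Rosset, A.~Ac\'in and M.~Navascu\'es, \emph{Quantum inflation: a general approach to quantum causal compatibility}, Phys. Rev. X 11 (2021), 021043.

\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow, \emph{Product-state approximations to quantum ground states}, STOC 2013.

\bibitem{Gantmacher} F.~R.~Gantmacher, \emph{The Theory of Matrices}, Vol.~2, Chelsea, 1959.

\bibitem{AGR} M.~Aldi, S.~Gharibian and D.~Rudolph, \emph{An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem}, arXiv:2412.19623.

\end{thebibliography}

\end{document}
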